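# Group Sequential Comparisons of Survival under Secular Trends: A Sharp Information Bound and a Test That Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

Interim comparisons of survival gain precision from patients whose follow-up is incomplete. The supporting theory assumes that outcomes are independent of the date of enrollment. Without this assumption, a treatment that doubles every patient's hazard can be declared superior with probability tending to one. We call a test *trend-proof* if its asymptotic level holds uniformly over all treatments that prolong no patient's life, however prognosis and treatment effect vary with enrollment date.

For trials with simple randomization and administrative censoring, we find the largest power that a trend-proof test can guarantee at a given analysis time, against trend-free local alternatives with a given effect size. For a survival probability, in the nonparametric or the treatment-stratified Cox model, incompletely followed patients add nothing to this guarantee. For a restricted mean survival time, the full nonparametric efficiency bound is retained if enrollment does not accelerate. We characterize all nonnegatively weighted survival differences that retain this bound.

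We then construct a covariate-adjusted group sequential test, with any fixed number of analyses, that is trend-proof with ordinary error spending boundaries. It attains the information bound at every analysis when its fitted scores are consistent.

## 1 Introduction

Group sequential (**GS**) designs allow a clinical trial to stop once the evidence for a treatment is convincing. When hazards may be nonproportional, this evidence is often summarized by the difference in survival probabilities (**SPs**) at a time $t_0$, or in restricted mean survival times (**RMSTs**). Lin et al. (1996) and Murray and Tsiatis (1999) developed GS tests for these measures. Zhang, Logan and Martens (2024, 2025) added covariate adjustment through a treatment-stratified Cox model, and Tsiatis and Davidian (2022) gave model-free adjustments. Efficient statistics have the canonical joint distribution (Scharfstein, Tsiatis and Robins, 1997), so error spending boundaries apply to them (Lan and DeMets, 1983).

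These methods draw on patients who have not yet been followed to $t_0$. The justification is that enrollment time is independent of covariates and outcomes, which is Assumption 3 of Zhang et al. (2024). Randomization does not supply this independence. The trial reanalyzed in that paper enrolled for six years, long enough for case mix and supportive care to change.

A secular trend can reverse the conclusion of a trial. At an interim analysis, the Kaplan–Meier estimator penalizes a late death more than an early one, so bringing a death forward can raise the estimate (Oakes, 1993). Without a trend, the extra early deaths among recently enrolled patients offset this. With a trend they need not.

Several related ideas are known. Magirr and Burman (2019) used monotone scores to keep weighted log-rank tests from favoring a uniformly inferior treatment. Caughey et al. (2023) used monotone statistics to extend randomization tests to hypotheses of no individual benefit. The reversal resembles the negative weights that de Chaisemartin and D'Haultfœuille (2020) found in panel regressions. For staggered entry, Gasparollo and Stensrud (2026) study effects that change over calendar time, and Lindon and Kallus (2026) give design-based sequential inference without stationarity. To our knowledge, it has not been determined how much of the classical interim information remains usable under arbitrary trends.

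This paper determines that amount, in the sense of guaranteed local power, for simple randomization and administrative censoring.

1. The usable information is given by a variance minimization over monotone scores. The bound applies to all trend-proof tests, with no regularity requirement (Theorem 1).
2. For an SP, in the nonparametric or stratified Cox model, it equals the information in the survival status at $t_0$ of fully followed patients. This remains so when the harm may vary between enrollment dates only by an arbitrarily small fixed percentage (Theorem 2).
3. In the nonparametric model, nothing is lost exactly when an explicit ratio is monotone. The RMST meets this condition when enrollment does not accelerate (Theorem 3).
4. With consistently fitted scores, one GS test attains this information at all of finitely many analyses. Standard boundaries keep its level under any trend, whether or not the fit is consistent (Theorem 4).

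The last result needs a new step because trends can destroy independent increments. Van Lancker, Betz and Rosenblum (2022) and Tsiatis and Davidian (2025) restore that structure by linearly combining successive estimators. Their weights can be negative, which forfeits monotonicity. We use convex combinations, which yield a covariance inequality strong enough for the usual boundaries.

Section 2 presents the bound and the test. Section 3 gives two examples, and Section 4 discusses scope. Proofs are in the Supplementary Materials.

## 2 Methods

### 2.1 Survival Data Notation

Patient $j=1,\dots,n$ has enrollment time $E_j\ge0$, baseline covariates $\mathbf Z_j$, and potential event times $T_{0j}$ and $T_{1j}$ under control and treatment. Follow-up ends at survival time $\tau$, and later event times are set to $\infty$. The arm indicators $R_j$ are independent of each other and of these variables, with $P(R_j=i)=\rho_i\in(0,1)$. Write $T_j=T_{R_jj}$.

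Censoring is administrative, so the potential follow-up at calendar time $u$ is
$$L_j(u)=\min\{(u-E_j)^+,\tau\}.$$
The record $O_j(u)$ consists of $E_j$, $\mathbf Z_j$, $\min\{T_j,L_j(u)\}$ and $I\{T_j\le L_j(u)\}$. It is blank if $E_j>u$. The data at time $u$ are the records and arms of the enrolled patients.

Let $S_i$ be the survival function in arm $i$. The effect measure is
$$\theta=\int\{S_1(t)-S_0(t)\}\,\nu(dt),$$
where $\nu$ is a nonzero finite positive measure on $(0,t_0]$ and $t_0\le\tau$. A unit mass at $t_0$ gives the SP difference, and Lebesgue measure gives the RMST difference. Tests are one-sided in favor of treatment, with $0<\alpha<1/2$ and $z_\alpha=\Phi^{-1}(1-\alpha)$.

Let $\mathcal H$ contain all laws under which the quadruples $(E_j,\mathbf Z_j,T_{0j},T_{1j})$ are i.i.d. and $T_{1j}\le T_{0j}$. Enrollment time may be related to the other variables in any way. A sequence of tests $\varphi_n$ is **trend-proof** if
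$$\limsup_{n\to\infty}\ \sup_{Q\in\mathcal H}\mathbb E_Q\varphi_n\le\alpha. \tag{1}$$

We assess power in the absence of trends, near a reference law $P$ satisfying the following conditions.

- **(A)** The quadruples are i.i.d., and $E$ is independent of $(\mathbf Z,T_0,T_1)$, with distribution function $F$.
- **(B)** Both arms have the same conditional hazard $\lambda(t|\mathbf z)$, which lies between two positive constants on $[0,\tau]$.
- **(C)** At each analysis time $u$, the function $w_u(t)=P\{L(u)\ge t\}=F(u-t)$ is positive at $t_0$.

Write $\Lambda(t|\mathbf z)$ and $S(t|\mathbf z)$ for the corresponding cumulative hazard and survival function. Unmarked expectations are under $P$.

### 2.2 Covariate-adjusted Scores with Staggered Entry

For a bounded function $\eta(t,\mathbf z)$, let $P_{n,\eta}$ be the trend-free alternative in which the treatment hazard is $\lambda\exp(-\eta/\sqrt n)$. Under it,
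$$\sqrt n\,\theta\to\dot\theta(\eta)=\mathbb E\int\Delta_\eta(t,\mathbf Z)\,\nu(dt),\qquad 
\Delta_\eta(t,\mathbf z)=S(t|\mathbf z)\int_0^t\eta\,d\Lambda .$$

A model for the effect is a linear space $\mathcal T$ of such functions on which $\dot\theta$ is not identically zero. Three models are of particular interest:

- the *nonparametric model*, with all bounded $\eta(t,\mathbf z)$;
- the *stratified Cox model* of Zhang et al. (2024), with $\lambda(t|\mathbf z)=\lambda_0(t)e^{\beta^T\mathbf z}$ and all bounded $\eta(t)$;
- the *proportional hazards model*, with constant $\eta$.

A *score* at time $u$ is a square-integrable function $a$ of the record that vanishes on blank records. It defines the estimator
$$n^{-1}\sum_j W_j\,a\{O_j(u)\},\qquad W_j=\frac{R_j}{\rho_1}-\frac{1-R_j}{\rho_0},$$
whose variance under $P$ is $\mathbb E a^2/(n\rho_0\rho_1)$. Put
$$M(t)=I(T\le t)-\Lambda(t\wedge T|\mathbf Z),\qquad h_\eta=-\int_0^\tau\eta\,dM .$$
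We call a score

- *centered* if $\mathbb E(a|E,\mathbf Z)=0$;
- *unbiased* if $\mathbb E(ah_\eta)=\dot\theta(\eta)$ for all $\eta\in\mathcal T$;
- *monotone* if it is nondecreasing in $T$ for each $(E,\mathbf Z)$.

Define
$$V(u)=\min\{\mathbb Ea^2: a\text{ centered and unbiased}\},$$
$$V_+(u)=\min\{\mathbb Ea^2: a\text{ centered, unbiased and monotone}\}.$$
Both minima are attained uniquely. Denote the second minimizer by $a_u^*$. The classical efficient information at time $u$ is $n\rho_0\rho_1/V(u)$.

### 2.3 Information Available to a Trend-proof Test

Whether a GS test has rejected by time $u$ is itself a test based on the data at $u$. The following bound therefore applies at each analysis of any GS design.

**Theorem 1.** *Assume (A)–(C). Let $\varphi_n$ be trend-proof tests based on the data at time $u$. For every $\vartheta>0$,*
$$\inf_{\eta\in\mathcal T:\ \dot\theta(\eta)=\vartheta}\ \limsup_{n\to\infty}\mathbb E_{n,\eta}\varphi_n\ \le\ \Phi\Big(\vartheta\sqrt{\rho_0\rho_1/V_+(u)}-z_\alpha\Big). \tag{2}$$
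*For each reference law there is a trend-proof test whose power converges to the right side for every such $\eta$.*

Thus $n\rho_0\rho_1/V_+(u)$ replaces the classical information. We first evaluate it for SPs.

Let $d(t,e,\mathbf z)=S_0(t|e,\mathbf z)-S_1(t|e,\mathbf z)$ be the harm to patients enrolled at time $e$. Let $\mathcal H_\varepsilon$ contain those laws in $\mathcal H$ for which
$$d(t,e,\mathbf z)\le(1+\varepsilon)\,d(t,e',\mathbf z)\quad\text{for all }t,\mathbf z,e,e'.$$

**Theorem 2.** *Assume (A)–(C), let $\theta$ be the SP difference, and take the nonparametric or the stratified Cox model. Write $S=S(t_0|\mathbf Z)$ and $r=e^{\beta^T\mathbf Z}$.*

*(a) In the two models, respectively,*
$$V_+(u)=\frac{\mathbb E\{S(1-S)\}}{w_u(t_0)},\qquad 
V_+(u)=\frac{\{\mathbb E(rS)\}^2}{w_u(t_0)\,\mathbb E\{r^2S/(1-S)\}} .$$
*The optimal score is*
$$a_u^*=\omega(\mathbf Z)\,\frac{I\{L(u)\ge t_0\}}{w_u(t_0)}\,\{I(T>t_0)-S\}, \tag{3}$$
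*with $\omega=1$ in the first model and $\omega$ proportional to $r/(1-S)$ in the second.*

*(b) For every $\varepsilon>0$, the bound (2) still holds if (1) is required only over $\mathcal H_\varepsilon$.*

*(c) Suppose that, under $P$,*
$$\sqrt n\,\hat\theta=n^{-1/2}\sum_jW_j\,a\{O_j(u)\}+o_p(1)$$
*for an unbiased score $a$. Suppose also that $\operatorname{Var}(a|E,\mathbf Z)>0$ with positive probability on $\{L(u)<t_0\}$. Consider a test that rejects when $\sqrt n\,\hat\theta$ exceeds a threshold with a finite constant limit in $P$-probability. The supremum over $\mathcal H$ of its rejection probability tends to one.*

Part (c) applies to the Kaplan–Meier comparison whenever $P\{0<L(u)<t_0\}>0$. Under the same condition it applies to the adjusted comparison of Zhang et al. (2024) in their model. In both cases, the score of an incompletely followed patient is a nondegenerate counting process integral.

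The bound is a worst case over shapes of the effect, and the proof of part (b) approaches it with crossing survival curves. Other models and effect measures can behave quite differently.

**Theorem 3.** *Assume (A)–(C).*

*(a) In the nonparametric model, $V_+(u)=V(u)$ if and only if*
$$t\mapsto\frac1{w_u(t)}\int_{[t,t_0]}S(s|\mathbf z)\,\nu(ds)$$
*is nonincreasing on $(0,t_0]$ for almost every $\mathbf z$. For fixed $F$, this holds for every reference law if and only if $\nu[t,t_0]/w_u(t)$ is nonincreasing on $(0,t_0]$.*

*(b) In the nonparametric model, $V_+(u)=V(u)$ for the RMST whenever $F(x)/x$ is nonincreasing. This includes constant and decreasing enrollment rates.*

*(c) In the proportional hazards model, $V_+(u)=V(u)$ for every enrollment distribution.*

### 2.4 Group Sequential Test of Treatment Effect

Fix analysis times $u_1<\dots<u_K$. Choose monotone scores $a_{nk}$ at times $u_k$ with $|a_{nk}|\le B_n$, and constants $\kappa_n>0$ such that
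$$\kappa_n\to0,\qquad B_n^2/(n\kappa_n)\to0. \tag{4}$$
The scores may be fitted to external data, or to a randomly chosen vanishing fraction of patients who are then set aside. We condition on these training data and let $n$ count the remaining patients.

Let $Y_j$ be the vector with entries $W_j\,a_{nk}\{O_j(u_k)\}$. Set
$$\hat{\boldsymbol\theta}=n^{-1}\sum_jY_j,\qquad \hat\Sigma=n^{-1}\sum_jY_jY_j^T+\kappa_n\mathrm{Id}.$$
Let $\mathcal S_k$ be the set of probability vectors supported on the first $k$ coordinates. At analysis $k$, compute
$$\hat\gamma_k=\arg\min_{\gamma\in\mathcal S_k}\gamma^T\hat\Sigma\gamma,\qquad 
\hat{\mathcal I}_k=\frac{n}{\hat\gamma_k^T\hat\Sigma\hat\gamma_k},\qquad 
U_k=\hat{\mathcal I}_k^{1/2}\,\hat\gamma_k^T\hat{\boldsymbol\theta}.$$
These quantities use only the data at $u_k$, and $\hat{\mathcal I}_k$ is nondecreasing in $k$.

The boundaries are the ordinary ones. Take a continuous nondecreasing spending function $f:[0,\infty]\to[0,\alpha]$ and a prespecified target information $\mathcal I_{\max}$, which may depend on $n$. Choose $c_1,c_2,\dots$ successively so that
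$$P(X_l\ge c_l\text{ for some }l\le k)=f(\hat{\mathcal I}_k/\mathcal I_{\max}). \tag{5}$$
Here $X$ is centered normal with the canonical covariance $(\hat{\mathcal I}_k/\hat{\mathcal I}_l)^{1/2}$ for $k\le l$. The test rejects at the first $k$ with $U_k\ge c_k$.

**Theorem 4.** *Let $K$ be fixed and assume (4).*

*(a) Uniformly over the scores, and over all laws $Q$ under which patients are independent but not necessarily identically distributed,*
$$Q\Big\{\hat{\mathcal I}_k^{1/2}\,\hat\gamma_k^T(\hat{\boldsymbol\theta}-\mathbb E_Q\hat{\boldsymbol\theta})\ge c_k\text{ for some }k\Big\}\le\alpha+o(1).$$
*Consequently the test is trend-proof. Its level also holds uniformly over all fixed lists of patients with $T_{1j}\le T_{0j}$.*

*(b) Assume (A)–(C) and $\mathbb E(a_{nk}-a^*_{u_k})^2\to0$ for each $k$. Put $\iota_k=\rho_0\rho_1/V_+(u_k)$. Under $P_{n,\eta}$ with $\eta\in\mathcal T$, we have $\hat{\mathcal I}_k/n\to\iota_k$ in probability. Moreover, $(U_1,\dots,U_K)$ is asymptotically normal with unit variances and means $\dot\theta(\eta)\sqrt{\iota_k}$.*

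*The limiting correlations are at least the canonical ones. They are exactly canonical in the setting of Theorem 2, and whenever $V_+=V$ at every analysis.*

Part (a) does not require a correct working model. For example, (3) with $\omega=1$ stays monotone when any estimate of $S(t_0|\mathbf z)$ is inserted. With this score, each coordinate of $\mathbb E_Q\hat{\boldsymbol\theta}$ is proportional to the SP difference among fully followed patients. The test therefore also keeps its level under the trend-free hypothesis $S_0(t_0)=S_1(t_0)$, however the curves cross.

Any $L^2$-consistent estimate of $a_u^*$ can be used in part (b) after isotonic regression in $T$ and truncation at $\pm B_n$, with $B_n\to\infty$. For the regression, use Lebesgue measure on $(0,L(u)]$ and a unit mass for survivors. By (B), this measure is comparable to the conditional law of the record. The regression is a contraction that fixes $a_u^*$, so it preserves consistency.

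## 3 Examples

### 3.1 A Harmful Treatment Declared Superior

Let patients enroll at times 0, 1 and 2 with probabilities 1/4, 1/4 and 1/2. Take $t_0=2$ and analyze at $u=3$. The control hazard is $\log4$ in the first cohort and zero in the later cohorts. Treatment doubles every patient's hazard.

Let $x$ be one-year survival in the first cohort, so $x=1/4$ under control and $x=1/16$ under treatment. All cohorts contribute to the first year of the Kaplan–Meier curve, but only the first two contribute to the second year. The estimate at $t_0$ therefore converges to
$$\frac{3+x}{4}\cdot\frac{1+x^2}{1+x},$$
whereas the true SP is $(3+x^2)/4$.

| | Control | Treatment |
|---|---|---|
| True SP | 0.766 | 0.751 |
| Limit of the interim estimate | 0.691 | 0.723 |

The Wald statistic diverges in favor of treatment. With no covariates, the estimator of Zhang et al. (2024) has the same limits. By continuity, the reversal persists when the later cohorts have small positive hazards.

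### 3.2 The Cost of Protection

Consider a schedule like that of the BMT CTN 1101 trial reanalyzed by Zhang et al. (2024). Enrollment is uniform over six years, $t_0=2$, and analyses occur in years 3 to 8. Take exponential survival with $S(2)=0.4$ and no covariates. The table shows the fraction of the classical information retained, obtained by quadrature from the variance formulas.

| Year | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| SP, optimal trend-proof test | 0.60 | 0.73 | 0.80 | 0.84 | 0.89 | 1 |
| RMST, optimal trend-proof test | 1 | 1 | 1 | 1 | 1 | 1 |
| RMST, fully followed patients only | 0.41 | 0.58 | 0.67 | 0.73 | 0.84 | 1 |

At the first analysis, 40% of the classical information about the SP depends on the absence of trends. For the RMST, incompletely followed patients more than double the information, and a trend-proof test keeps all of it.

## 4 Discussion

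The choice of effect measure determines whether incomplete follow-up can be used safely. For an SP, a trial must choose between the usual interim information and protection against trends. For an RMST with steady enrollment, it can have both. This last statement concerns the test of Section 2.4, and we do not claim it for the ordinary Kaplan–Meier RMST test.

Under a trend, our statistic estimates a nonnegatively weighted sum of survival differences over patients and times. Rejection is thus evidence that some patients benefit. It does not establish a positive RMST difference in any particular cohort.

The proof of Theorem 4(a) uses only an average of independent bounded vectors. Its level guarantee therefore extends to dropout unaffected by treatment, provided the scores are monotone for each dropout time. It also extends to permuted blocks of bounded length, by conditioning on the patients and summing the $Y_j$ within blocks before forming $\hat\Sigma$.

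The optimality results are local and assume simple randomization and administrative censoring. They bound the power available by each analysis time. They do not identify an optimal stopping boundary or restrict the use of incomplete follow-up for futility. We have not studied finite-sample performance.

## Supplementary Materials

### S1 Proof of Theorem 1

Fix $u$ and write $L=L(u)$. The centered scores form a Hilbert space with $\langle a,b\rangle=\mathbb E(ab)$. For a bounded function $g(E,\mathbf Z,T)$ with $\mathbb E(g|E,\mathbf Z)=0$, put
$$\bar g=\mathbb E\{g\,|\,O(u)\},\qquad \Delta_g(t,e,\mathbf z)=\mathbb E\{g\,I(T>t)\,|\,e,\mathbf z\}.$$
Call $g$ *harmful* if $\Delta_g\le0$. Since $M$ is a martingale,
$$\Delta_{h_\eta}=\Delta_\eta,\qquad \bar h_\eta=s_\eta:=-\int_0^L\eta\,dM .$$

**Least favorable trends**

**Lemma 1.** *If $g$ is harmful, every trend-proof test at time $u$ satisfies*
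$$\limsup_n\mathbb E_{n,\eta}\varphi_n\le\Phi\big(\sqrt{\rho_0\rho_1}\,\|s_\eta-\bar g\|-z_\alpha\big).$$
*The level condition is needed only at laws with harm $d=-\Delta_g/\sqrt n$.*

*Proof.* Put $b=s_\eta-\bar g$. Let $Q_n$ keep the law of $(E,\mathbf Z)$, and give $T_0$ and $T_1$ the conditional densities
$$1+\rho_1b/\sqrt n\qquad\text{and}\qquad 1+(\rho_1b+g)/\sqrt n$$
relative to $P$. These are valid densities for large $n$. The harm is $-\Delta_g/\sqrt n\ge0$, so coupling the two times by conditional quantiles places $Q_n$ in $\mathcal H$.

For one patient's data, the log likelihood ratio of $P_{n,\eta}$ to $Q_n$ is
$$n^{-1/2}\{R\rho_0-(1-R)\rho_1\}\,b+O(n^{-1}),$$
uniformly. The coefficient of $n^{-1/2}$ is bounded, with mean zero and variance $\sigma^2=\rho_0\rho_1\|b\|^2$. The total log likelihood ratio is thus asymptotically $N(-\sigma^2/2,\sigma^2)$ under $Q_n$ and $N(\sigma^2/2,\sigma^2)$ under $P_{n,\eta}$ (van der Vaart, 1998, Chapters 6 and 7). The Neyman–Pearson lemma bounds the limiting power by $\Phi(\sigma-z_\alpha)$. ∎

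**Monotone scores**

Let $\mathcal M$ be the set of centered monotone scores. Let $\mathcal G$ be the convex cone of bounded harmful scores.

**Lemma 2.** *(i) Every $a\in\mathcal M$ has the form*
$$a=\int\{I(T>t)-S(t|\mathbf Z)\}\,\mu(dt|E,\mathbf Z) \tag{6}$$
*for a positive measure $\mu$ on $(0,L]$. For bounded centered $g$, $\mathbb E(ag)=\mathbb E\int\Delta_g\,d\mu$.*

*(ii) A centered score $a$ belongs to $\mathcal M$ if and only if $\langle a,g\rangle\le0$ for all $g\in\mathcal G$.*

*Proof.* (i) Fix $(E,\mathbf Z)$. Since $T$ has a density on $(0,\tau]$, we may take $a$ left-continuous in $T$. Then $a=a_\infty-\int I(T\le t)\,\mu(dt)$, where $a_\infty$ is the score of a survivor.

Centering gives $a_\infty=\int(1-S)\,d\mu$, and hence (6). Also $a_\infty$ is integrable, because $S(\tau|\mathbf Z)$ is bounded below. This justifies Fubini's theorem for $\mathbb E(ag)$.

(ii) Necessity follows from (i). For sufficiency, divide $(0,L]$ into $2^m$ equal cells and add the cell $(L,\infty]$. For cells $J<J'$ and a measurable set $B$, the score
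$$g=I\{(E,\mathbf Z)\in B\}\,\{P(J'|E,\mathbf Z)\,I(T\in J)-P(J|E,\mathbf Z)\,I(T\in J')\}$$
is harmful. The inequalities $\langle a,g\rangle\le0$ show that the conditional means of $a$ on successive cells are almost surely nondecreasing. These means converge to $a$ almost surely as $m\to\infty$, by martingale convergence. Their upper limit is a monotone version of $a$. ∎

By (ii), $\mathcal M$ is closed and convex. By (i), the monotone score
$$\frac{I(L\ge t_0)}{w_u(t_0)}\int\{I(T>t)-S(t|\mathbf Z)\}\,\nu(dt)$$
is unbiased. Both minima in Section 2.2 are therefore taken over nonempty closed convex sets, and are attained uniquely.

**Duality**

We use the standard reduction of a test between convex sets to their closest points (see Ingster and Suslina, 2003). Let
$$\mathcal D=\{s_\eta-g:\ \eta\in\mathcal T,\ \dot\theta(\eta)=1,\ g\in\mathcal G\},$$
and let $p$ be the point of least norm in its closure. Since $\langle a_u^*,x\rangle\ge1$ on $\mathcal D$, we have $\|p\|\ge V_+(u)^{-1/2}>0$.

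The projection inequality gives $\langle p,x\rangle\ge\|p\|^2$ on $\mathcal D$. It has three consequences.

- Scaling $g$ shows that $\langle p,g\rangle\le0$ on $\mathcal G$, so $p\in\mathcal M$.
- Adding multiples of any $\eta$ with $\dot\theta(\eta)=0$ shows that $\langle p,s_\eta\rangle=c\,\dot\theta(\eta)$ on $\mathcal T$, for some constant $c$.
- Taking $g=0$ gives $c\ge\|p\|^2$.

Thus $p/c$ is monotone and unbiased, and $V_+(u)\le\|p\|^2/c^2\le\|p\|^{-2}$. It follows that
$$\inf_{x\in\mathcal D}\|x\|=V_+(u)^{-1/2}.$$
Rescaling by $\vartheta$ and applying Lemma 1 proves (2).

Attainment follows from Theorem 4 with $K=1$ and $f\equiv\alpha$. Take $\kappa_n=n^{-1/2}$ and truncate an everywhere monotone version of $a_u^*$ at $\pm\log n$. ∎

### S2 Proof of Theorem 2

Let $\eta_0$ be the derivative of $t|t-t_0|$, divided by $\lambda(t|\mathbf z)$ in the nonparametric model and by $\lambda_0(t)$ in the stratified Cox model. By (B), $\eta_0\in\mathcal T$ and, for some $c>0$,
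$$\Delta_{\eta_0}(t_0,\mathbf z)=0,\qquad \Delta_{\eta_0}(t,\mathbf z)\ge c\,t|t-t_0|. \tag{7}$$

**Part (a).** If $a\in\mathcal M$ is unbiased, Lemma 2 gives $\mathbb E\int\Delta_{\eta_0}d\mu=\dot\theta(\eta_0)=0$. By (7), $\mu$ is concentrated at $t_0$. Hence
$$a=\pi(E,\mathbf Z)\{I(T>t_0)-S\},\qquad \pi\ge0,\qquad \pi=0\text{ on }\{L<t_0\}, \tag{8}$$
and $\mathbb Ea^2=\mathbb E\{\pi^2S(1-S)\}$.

In the nonparametric model, $\Delta_\eta(t_0,\cdot)$ ranges over all bounded functions. Unbiasedness is then equivalent to $\mathbb E(\pi|\mathbf Z)=1$. The Cauchy–Schwarz inequality gives $\mathbb E(\pi^2|\mathbf Z)\ge1/w_u(t_0)$, with equality for (3).

In the stratified Cox model, $\Delta_\eta(t_0,\mathbf Z)$ ranges over the multiples of $rS$. Unbiasedness is then equivalent to $\mathbb E(\pi rS)=\mathbb E(rS)$, and
$$\{\mathbb E(\pi rS)\}^2\le\mathbb E\{\pi^2S(1-S)\}\;w_u(t_0)\,\mathbb E\{r^2S/(1-S)\}.$$
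Equality again holds for (3).

**Part (b).** Choose $\eta_1\in\mathcal T$ so that $D(\mathbf Z)=\Delta_{\eta_1}(t_0,\mathbf Z)$ equals
$$\vartheta\,\frac{S(1-S)}{\mathbb E\{S(1-S)\}}\qquad\text{or}\qquad \vartheta\,\frac{rS}{\mathbb E(rS)},$$
according to the model. In both cases $\dot\theta(\eta_1)=\vartheta$ and
$$w_u(t_0)\,\mathbb E\frac{D^2}{S(1-S)}=\frac{\vartheta^2}{V_+(u)}. \tag{9}$$

Fix $\zeta\in(0,t_0)$, and let $\eta_2=D\,I(t_0-\zeta<t\le t_0)/\{\zeta S\lambda(t|\mathbf Z)\}$. Define
$$b=\begin{cases}D\,\{I(T>t_0)-S\}/\{S(1-S)\},&L>t_0-\zeta,\\[2pt] h_{\eta_2},&L\le t_0-\zeta.\end{cases}$$
The function $b$ is bounded and centered, and $\Delta_b(t_0,e,\mathbf z)=D(\mathbf z)$ for every $e$. In the second case $\bar b=0$, since $\eta_2$ acts only after the available follow-up. Therefore
$$\|\bar b\|^2\le P(L>t_0-\zeta)\,\mathbb E\frac{D^2}{S(1-S)}. \tag{10}$$

For $m>0$, set $\eta=\eta_1-m\eta_0$ and $g=h_\eta-b$. Then $\dot\theta(\eta)=\vartheta$, $s_\eta-\bar g=\bar b$, and
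$$-\Delta_g=m\Delta_{\eta_0}+(\Delta_b-\Delta_{\eta_1}).$$
The last term is uniformly Lipschitz in $t$ and vanishes at $0$ and $t_0$. By (7), its absolute value is at most $C\Delta_{\eta_0}$, with $C$ independent of $m$.

So $-\Delta_g$ lies between $(m-C)\Delta_{\eta_0}$ and $(m+C)\Delta_{\eta_0}$ for every $e$. For large $m$, the function $g$ is harmful and the laws in Lemma 1 belong to $\mathcal H_\varepsilon$. Apply that lemma, and let $\zeta\downarrow0$ in (10). With (9), this gives (2).

**Part (c).** The score $a-\mathbb E(a|E,\mathbf Z)$ is unbiased but is not of the form (8), so it is not monotone. Lemma 2 supplies $g\in\mathcal G$ with $\mathbb E(ag)>0$.

Leave arm 0 unchanged and give arm 1 the conditional density $1+mg/\sqrt n$. After quantile coupling these laws lie in $\mathcal H$, and the laws of the data are contiguous to those under $P$. By Le Cam's third lemma, $\sqrt n\,\hat\theta$ is asymptotically normal with mean $m\,\mathbb E(ag)$ and a variance free of $m$. The limit of the threshold is unchanged. Letting $m\to\infty$ completes the proof. ∎

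### S3 Proof of Theorem 3

Direct calculation gives
$$I(T>v)-S(v|\mathbf Z)=-S(v|\mathbf Z)\int_0^v\frac{dM(t)}{S(t|\mathbf Z)}.$$
For finite $\mu$, the score (6) therefore equals
$$-\int_0^L\frac{b(t)}{S(t|\mathbf Z)}\,dM(t),\qquad b(t)=\int_{[t,L]}S(v|\mathbf Z)\,\mu(dv).$$
As $\mu$ varies, $b$ ranges over all bounded, nonnegative, nonincreasing, left-continuous functions. The integrand is unique almost everywhere by the martingale isometry. Hence $s_\eta$ is monotone exactly when $S(t|\mathbf Z)\eta(t,\mathbf Z)$ agrees almost everywhere on $(0,L]$ with such a function.

**Part (a).** Put $q(t,\mathbf z)=\int_{[t,t_0]}S(s|\mathbf z)\,\nu(ds)$. Let $\eta^*=q/\{S(t|\mathbf z)w_u(t)\}$ on $(0,t_0]$, and zero afterwards. For every bounded $\eta$,
$$\langle s_{\eta^*},s_\eta\rangle=\mathbb E\int_0^{t_0}q\,\eta\,d\Lambda=\dot\theta(\eta).$$
Thus $s_{\eta^*}$ is unbiased. It is orthogonal to every difference of unbiased scores, so it is the unique minimizer for $V(u)$, and
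$$V(u)=\mathbb E\int_0^{t_0}\frac{q(t,\mathbf Z)^2}{S(t|\mathbf Z)\,w_u(t)}\,d\Lambda(t|\mathbf Z).$$

Consequently $V_+(u)=V(u)$ exactly when $s_{\eta^*}$ is monotone. Since $P(L\ge t_0)>0$ and $q/w_u$ is left-continuous, this is equivalent to $q/w_u$ being nonincreasing.

Where it is defined, $q(t,\mathbf z)/\nu[t,t_0]$ is an average of $S(\cdot|\mathbf z)$ over $[t,t_0]$, and is nonincreasing in $t$. So it suffices that $\nu[t,t_0]/w_u(t)$ be nonincreasing. For necessity, take constant hazards tending to zero, so that $q\to\nu[t,t_0]$.

**Part (b).** Here $u\ge t_0$, and for $t<t_0$,
$$\frac{\nu[t,t_0]}{w_u(t)}=\frac{t_0-t}{u-t}\cdot\frac{u-t}{F(u-t)}.$$
Both factors are nonnegative and nonincreasing in $t$.

**Part (c).** The minimizer for $V(u)$ is a positive multiple of $s_\eta$ with $\eta\equiv1$. It is monotone because $S(t|\mathbf Z)$ is nonincreasing. ∎

### S4 Proof of Theorem 4

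**A Gaussian comparison**

For $c\in(0,\infty]^K$, let $\Psi(\Omega,c)$ be the probability that a $N(0,\Omega)$ vector has $X_k\ge c_k$ for some $k$. This function is jointly continuous. We use two published inequalities.

- Slepian (1962): with the variances fixed, increasing the covariances does not increase $\Psi$.
- Ehrhard (1983), applied to translates: if $X$ is nondegenerate Gaussian and $C$ is convex, then $y\mapsto\Phi^{-1}\{P(X+y\in C)\}$ is concave.

**Lemma 3.** *If $\Gamma$ and $\Omega-\Gamma$ are positive semidefinite and $\Psi(\Omega,c)<1/2$, then $\Psi(\Gamma,c)\le\Psi(\Omega,c)$.*

*Proof.* We may assume that some $c_k$ is finite. By adding a small multiple of the identity to both matrices and using continuity, we may also assume that $\Gamma$ is nonsingular.

Let $X\sim N(0,\Gamma)$ and $X'\sim N(0,\Omega-\Gamma)$ be independent. Put $C=\{x:x_k<c_k\text{ for all }k\}$ and $\psi(y)=\Phi^{-1}\{P(X+y\in C)\}$. Concavity gives $\psi(y)\le\psi(0)+b^Ty$ for some $b$. Hence
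$$\frac12<P(X+X'\in C)\le\mathbb E\,\Phi\{\psi(0)+b^TX'\}=\Phi\left(\frac{\psi(0)}{\sqrt{1+\operatorname{Var}(b^TX')}}\right).$$
So $\psi(0)>0$, and the right side is at most $\Phi\{\psi(0)\}=P(X\in C)$. ∎

**Replacing the estimated weights**

For part (a), take any sequence of laws $Q_n$ and scores. It suffices to show that every subsequence has a further subsequence along which the stated bound holds.

Put $\Sigma=\mathbb E_{Q_n}\hat\Sigma$ and $N=\sqrt n(\hat{\boldsymbol\theta}-\mathbb E_{Q_n}\hat{\boldsymbol\theta})$. Then $\Sigma\succeq\kappa_n\mathrm{Id}$ and $\operatorname{Cov}(N)\preceq\Sigma$. The vectors $x_j=\Sigma^{-1/2}Y_j$ satisfy
$$|x_j|^2\le CB_n^2/\kappa_n,\qquad \sum_j\mathbb E_{Q_n}|x_j|^2\le nK.$$
By independence and (4),
$$\mathbb E_{Q_n}\big\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-\mathrm{Id}\big\|^2\le n^{-2}\sum_j\mathbb E_{Q_n}|x_j|^4\to0. \tag{11}$$

Let $\gamma_k$ minimize $\gamma^T\Sigma\gamma$ on $\mathcal S_k$, with minimum $v_k$. Convexity gives
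$$\gamma^T\Sigma\gamma_k\ge v_k\quad\text{for all }\gamma\in\mathcal S_k. \tag{12}$$
By (11), both $\hat{\mathcal I}_kv_k/n$ and $\hat\gamma_k^T\Sigma\hat\gamma_k/v_k$ tend to one in probability. By (12),
$$(\hat\gamma_k-\gamma_k)^T\Sigma(\hat\gamma_k-\gamma_k)\le\hat\gamma_k^T\Sigma\hat\gamma_k-v_k=o_p(v_k).$$
Since $\Sigma^{-1/2}N=O_p(1)$, the $k$th statistic in part (a) equals $\xi_{nk}+o_p(1)$, where $\xi_{nk}=\gamma_k^TN/\sqrt{v_k}$.

The covariance $\Gamma_n$ of $\xi_n$ satisfies $\Gamma_n\preceq\Omega_n$, where
$$\Omega_{n,kl}=\gamma_k^T\Sigma\gamma_l/\sqrt{v_kv_l}.$$
This matrix has unit diagonal. For $k\le l$ we have $\gamma_k\in\mathcal S_l$, so (12) yields
$$\Omega_{n,kl}\ \ge\ \sqrt{v_l/v_k}=:\Omega^{\mathrm{can}}_{n,kl}. \tag{13}$$

Pass to a subsequence on which these three matrices converge to $\Gamma$, $\Omega$ and $\Omega^{\mathrm{can}}$, and each $n/(v_k\mathcal I_{\max})$ converges in $[0,\infty]$. The independent summands of $\xi_n$ are bounded by $CB_n/\sqrt{n\kappa_n}\to0$. Thus $\xi_n$ converges in law to $N(0,\Gamma)$.

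**The boundaries**

Along this subsequence, the covariances and right sides in (5) converge in probability to constants. Let $\mathcal C\subset[z_\alpha,\infty]^K$ be the nonempty compact set of solutions of the limiting equations. By continuity and compactness, the actual boundary vector approaches $\mathcal C$ in probability.

All members of $\mathcal C$ define the same crossing events almost surely under $N(0,\Omega^{\mathrm{can}})$. Indeed, suppose that two members agree in this sense through analysis $k-1$. Their events of crossing by analysis $k$ are then nested and have equal probability, so they also agree.

Let $\underline c_k=\min\{c_k:c\in\mathcal C\}$. The crossing event for $\underline c$ is a union of at most $K$ almost surely equal events. Hence $\Psi(\Omega^{\mathrm{can}},\underline c)\le\alpha$.

The upper limit of the probability in part (a) is at most $\Psi(\Gamma,\underline c)$. Slepian's inequality with (13), followed by Lemma 3, gives
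$$\Psi(\Gamma,\underline c)\le\Psi(\Omega,\underline c)\le\Psi(\Omega^{\mathrm{can}},\underline c)\le\alpha .$$

If $T_{1j}\le T_{0j}$ for all $j$, then randomization and monotonicity make each coordinate of $\mathbb E_Q\hat{\boldsymbol\theta}$ nonpositive. Since $\hat\gamma_k\ge0$, rejection implies the event just bounded. Fixed lists of patients are the special case of degenerate laws. This proves part (a).

**Attainment of the bound**

Write $a_k^*=a^*_{u_k}$. Under $P$, the variable $W_j$ has mean zero and is independent of the records. The assumed $L^2$ convergence therefore gives
$$\sqrt n\,\hat\theta_k=n^{-1/2}\sum_jW_j\,a_k^*\{O_j(u_k)\}+o_p(1),\qquad 
\hat\Sigma_{kl}\to\Sigma^*_{kl}=\frac{\langle a_k^*,a_l^*\rangle}{\rho_0\rho_1}.$$

A centered, unbiased, monotone score at one analysis remains such a score at later analyses. For $\gamma\in\mathcal S_k$, the score $a_\gamma=\sum_l\gamma_la_l^*$ is thus feasible for $V_+(u_k)$. The projection inequality gives
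$$\langle a_\gamma,a_k^*\rangle\ge\|a_k^*\|^2,\qquad \|a_\gamma-a_k^*\|^2\le\|a_\gamma\|^2-\|a_k^*\|^2. \tag{14}$$

It follows that $\hat{\mathcal I}_k/n\to\iota_k$ and $(\hat\gamma_k-e_k)^T\Sigma^*(\hat\g_k-e_k)\to0$ in probability, where $e_k$ is the $k$th coordinate vector. The leading term of $\sqrt n\,\hat{\boldsymbol\theta}$ is tight and lies in the range of $\Sigma^*$. Hence
$$U_k=\sqrt{n\iota_k}\,\hat\theta_k+o_p(1).$$
Contiguity carries these statements to $P_{n,\eta}$. Le Cam's third lemma shifts the limiting mean of $\sqrt n\,\hat\theta_k$ by $\mathbb E(Wa_k^*Rh_\eta)=\dot\theta(\eta)$.

The first inequality in (14) says that the limiting correlations are at least canonical. For the scores (3), equality follows because the events $\{L(u_k)\ge t_0\}$ are nested and independent of $(\mathbf Z,T)$. If $V_+(u_l)=V(u_l)$, then $a_l^*$ is orthogonal to $a_k^*-a_l^*$ for $k\le l$, which again gives equality. ∎
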